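\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\qedstar}{\hfill $\star$}
\newcommand{\qed}{\hfill $\square$}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\scZ}{\mathcal{Z}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bK}{{\boldsymbol{K}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bphi}{{\boldsymbol{\phi}}}
\newcommand{\loss}{\ell}
\newcommand{\algo}{\mathcal{A}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\ms}{\mathsf{ms}}
\newcommand{\co}{\mathsf{c}}

\title{\LARGE \bf Learning by Compression: \\ A Short Proof of \\ the Law-of-Large-Numbers Rate}
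\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a learning algorithm based on preferent compression, and let $\bk$ count those of the $N$ training examples that are in the compression or for which the learned hypothesis is inappropriate. Garatti and Campi have recently proved that, at any fixed confidence level, the risk is at most $\bk/N+O(1/\sqrt{N})$. Their proof relies on an earlier result obtained by infinite-dimensional duality. We give a self-contained proof, about a page long, whose tools are the binomial theorem and the inequalities of Markov and Bernoulli. Under the same assumptions, it yields
$$
\Pr\left\{ \mbox{risk} > \frac{\bk}{N} + \eps \right\} \leq (1-\eps^2)^N, \qquad \eps\in(0,1).
$$
The resulting margin at confidence $1-\delta$ is $\sqrt{\ln(1/\delta)/N}$, which is below the original one for all $N$ and $\delta$. The bound on the probability of change of compression follows as a special case. A finer choice of one parameter gives Hoeffding's bound $\ee^{-2N\eps^2}$.
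\end{abstract}

\section{Introduction} \label{sec:intro}

Let $A$ be a fixed event of probability $p<1$, and let $\bk$ be the number of times it occurs in $N$ independent trials.\footnote{Random quantities are set in boldface.} Multiplying the expectations of the single trials gives, for any $\lambda>0$,
\begin{equation} \label{eq:fixed}
\E\left[ \left( 1+\frac{\lambda}{1-p} \right)^{N-\bk} \right] = (1+\lambda)^N .
\end{equation}
Markov's inequality then leads to Hoeffding's bound $\Pr\{p > \bk/N+\eps\} \leq \ee^{-2N\eps^2}$, \cite{Hoeffding1963}. This is the textbook explanation of why a margin of order $1/\sqrt{N}$ turns an empirical frequency into a reliable upper bound.

In machine learning, the event of interest is that a hypothesis fails on a new example, and its probability is called the \emph{risk}. The hypothesis is built from the data, so the independence behind \eqref{eq:fixed} is lost. \emph{Compression schemes}, \cite{LittlestoneWarmuth1986,FloydWarmuth1995}, address this difficulty for algorithms whose output can be reconstructed from a part of the training set. The bounds become sharper when the scheme is \emph{stable}, or \emph{preferent}, which means that deleting examples outside the compression leaves the compression unchanged, \cite{BHMZ2020,HannekeKontorovich2021,CampiGaratti2023}.

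The subject of this paper is the main result of Garatti and Campi in \cite{GarattiCampi2026}. Let $\bk$ now be the \emph{complexity}, that is, the number of training examples that are in the compression or on which the hypothesis fails. They prove that, for every preferent scheme, the risk is at most $\bk/N+O(1/\sqrt{N})$ at any fixed confidence level, with no restriction on $\bk$. This removes a logarithmic factor from the bound in \cite{CampiGaratti2023}. Their starting point is an optimization problem derived in \cite{CampiGaratti2023} by dualizing a linear program over measures.

Several works offer other ways to reach results of this kind. Berger, \cite{Berger2025}, gives an elementary argument for compressions of bounded size. Paccagnan and Tirlea, \cite{PaccagnanTirlea2026}, reprove the bound of \cite{CampiGaratti2023} by a counting argument, which can also replace duality in the proof of \cite{GarattiCampi2026}. Calafiore, \cite[Section~3.1]{Calafiore2026b}, obtains the margin $\sqrt{\ln(1/\delta)/(2N)}$ at confidence $1-\delta \geq 1/2$ by a comparison with uniform order statistics, followed by Massart's inequality, \cite{Massart1990}. This comparison is for \emph{ordered} decision rules, an assumption not made in \cite{GarattiCampi2026}, and he shows that it can fail for rules that are not ordered.

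Here we show that \emph{the textbook argument itself applies to every preferent scheme}: relation \eqref{eq:fixed} stays true, with ``$\leq$'' in place of ``$=$'', when $p$ is the risk of the learned hypothesis and $\bk$ is the complexity. To see this, one expands the power by the binomial theorem. Each term is then associated with a subset of the examples, which can be treated as a test set.

Two ingredients come from earlier work. Using stability to treat deleted examples as a test set is the idea behind \cite{BHMZ2020,HannekeKontorovich2021,Berger2025}, and it underlies the moment identities in \cite[Theorem~4.1]{Calafiore2026a} and \cite[equation~(8)]{Calafiore2026b}. The parametrization in \eqref{eq:fixed}, in which the right-hand side does not involve $p$, is that of the martingale in Reeve's proof of Massart's inequality, \cite[Lemma~1]{Reeve2024}. Our contribution is to connect the two by summing over all test sets at once.

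Section~\ref{sec:setting} recalls the setting and the result of \cite{GarattiCampi2026}. Section~\ref{sec:results} states our bounds and compares the argument with the existing ones. The main proof is in Section~\ref{sec:proof}, and Appendix~\ref{app:constant} contains an optional refinement of the constant.

\section{Preferent compression and the known rate} \label{sec:setting}

We adopt the framework of \cite{CampiGaratti2023,GarattiCampi2026}. Only definitions are taken from these papers, and none of their results is used in our proofs.

\subsection{Notation}

Examples belong to a set $\scZ$, and $\ms(z_1,\ldots,z_n)$ is the multiset formed by $z_1,\ldots,z_n$. The symbols $\subseteq$, $\setminus$ and $|\cdot|$ take multiplicities into account, and $\cup$ adds them. A \emph{compression function} $\co$ assigns to each finite multiset $U$ a multiset $\co(U)\subseteq U$. We abbreviate $\co(U\cup\ms(z))$ to $\co(U,z)$. A \emph{learning algorithm} $\algo$ assigns a hypothesis to each finite multiset, and $\rho$ is a \emph{reconstruction function} for $(\algo,\co)$ if $\algo(U)=\rho(\co(U))$ for all $U$. Given a $\{0,1\}$-valued loss $\loss$, a hypothesis $h$ is called \emph{appropriate} for $z$ when $\loss(h,z)=0$.

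The random examples $\bz,\bz_1,\ldots,\bz_N$ are independent and have a common distribution, which is arbitrary and may have atoms. The \emph{risk} of $h$ is $\risk(h)=\Pr\{\loss(h,\bz)=1\}$. We write $\bS=\ms(\bz_1,\ldots,\bz_N)$ for the training set and $\bh=\algo(\bS)$ for the learned hypothesis.\footnote{As usual, measurability is understood. What we need is that $\loss(\algo(\ms(z_1,\ldots,z_n)),z)$ be jointly measurable in its arguments for $n\leq N$, and that the complexity be a random variable.}

\subsection{Preference, complexity and change of compression}

\begin{property}[preference] \label{preference}
Whenever $V\subseteq U$ and $\co(U)\neq V$, one has $\co(U,z)\neq V$ for every $z\in\scZ$. \qedstar
\end{property}
By contraposition, $\co(U,z)\subseteq U$ implies $\co(U)=\co(U,z)$. Deleting one example at a time, we obtain the form in which preference will be used:
\begin{equation} \label{eq:stable}
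\co(S)\subseteq U\subseteq S \quad\Longrightarrow\quad \co(U)=\co(S).
\end{equation}

\begin{definition}[complexity]
The complexity is $\bk=|\bK|$, where
$$
\bK=\co(\bS)\cup\big(\ms(\bz_i : \loss(\bh,\bz_i)=1)\setminus\co(\bS)\big).
$$
Thus, $\bK$ is the smallest sub-multiset of $\bS$ containing $\co(\bS)$ and all copies of the examples for which $\bh$ is inappropriate. \qedstar
\end{definition}

\begin{definition}[probability of change of compression]
This is the random variable $\bphi_N=\Pr\{\co(\co(\bS),\bz)\neq\co(\bS) \mid \bz_1,\ldots,\bz_N\}$. \qedstar
\end{definition}

Theorem~3 of \cite{GarattiCampi2026} states that, under preference, $\bphi_N\leq|\co(\bS)|/N+\mu(N,\delta)$ with probability at least $1-\delta$, where $\mu(N,\delta)=O(1/\sqrt{N})$ for each $\delta\in(0,1)$. Theorem~4 of the same paper gives $\risk(\bh)\leq\bk/N+\mu(N,\delta)$ with the same confidence when a reconstruction function exists. The margin obtained there is
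\begin{equation} \label{eq:old-margin}
\mu(N,\delta)=\frac{\max\{1,\,2\ln(1/\delta)\}}{\sqrt{N}}.
\end{equation}

\section{Convergence results} \label{sec:results}

Since $\sqrt{x}<\max\{1,2x\}$ for all $x>0$, the next two theorems imply those just recalled, including the explicit margin \eqref{eq:old-margin}.

\begin{theorem} \label{thm:risk}
Let $\co$ satisfy Property~\ref{preference}, and let $(\algo,\co)$ admit a reconstruction function. Then, for all $N\geq1$ and $\eps\in(0,1)$,
\begin{equation} \label{eq:tail}
\Pr\left\{\risk(\bh)>\frac{\bk}{N}+\eps\right\}\leq(1-\eps^2)^N.
\end{equation}
In particular, for all $\delta\in(0,1)$,
\begin{equation} \label{eq:margin}
\Pr\left\{\risk(\bh)\leq\frac{\bk}{N}+\sqrt{\frac{\ln(1/\delta)}{N}}\right\}\geq1-\delta.
\end{equation}
\qedstar
\end{theorem}
{\bf Proof.} This is the content of Section~\ref{sec:proof}. \qed

\medskip
The probability of change of compression is itself a risk, so it needs no separate analysis.

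\begin{theorem} \label{thm:change}
Let $\co$ satisfy Property~\ref{preference}. Then \eqref{eq:tail} and \eqref{eq:margin} hold with $\bphi_N$ in place of $\risk(\bh)$ and $|\co(\bS)|$ in place of $\bk$. \qedstar
\end{theorem}
{\bf Proof.} Apply Theorem~\ref{thm:risk} with $\algo=\co$, with $\rho$ the identity, and with $\loss(V,z)=1$ if and only if $\co(V,z)\neq V$. Then $\risk(\bh)=\bphi_N$ almost surely. If $z$ occurs more often in $\bS$ than in $\co(\bS)$, then $\co(\bS)\cup\ms(z)\subseteq\bS$, and \eqref{eq:stable} gives $\loss(\bh,z)=0$. Hence $\bK=\co(\bS)$. \qed

\medskip
With some additional calculus, the same argument gives exactly Hoeffding's bound. This refinement is not needed to recover the results of \cite{GarattiCampi2026}.

\begin{theorem} \label{thm:hoeffding}
In Theorems~\ref{thm:risk} and~\ref{thm:change}, the bound $(1-\eps^2)^N$ can be replaced by $\ee^{-2N\eps^2}$, and the margin by $\sqrt{\ln(1/\delta)/(2N)}$. The constant $2$ in the exponent cannot be increased. \qedstar
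\end{theorem}
{\bf Proof.} The calculation is in Appendix~\ref{app:constant}. \qed

\medskip
The margin found in \cite{Calafiore2026b} for ordered rules is therefore valid for all preferent schemes.

\subsection{Comparison with the existing arguments}

The shortest proof of the risk bound of \cite{GarattiCampi2026} that we can assemble from the literature uses the counting argument of \cite{PaccagnanTirlea2026} instead of duality. It has four parts.
\begin{itemize}
\item[(a)] One shows that $\bS\mapsto\bK$ is again a preferent compression, and that its probability of change dominates the risk, \cite[Theorem~17]{CampiGaratti2023}.
\item[(b)] For distributions without atoms, one introduces a triangular array of probabilities, indexed by the sizes of the sample and of the compression. Exchangeability gives an inequality along its rows, and preference gives one along its columns, \cite[Section~4.1]{PaccagnanTirlea2026}.
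\item[(c)] A further argument extends the conclusion to distributions with atoms, \cite[Appendix]{PaccagnanTirlea2026}.
\item[(d)] One selects the sample size $m=N-\lfloor\sqrt{N}\rfloor$, solves for a threshold for each $k$, and estimates the ratios $\binom{m}{k}/\binom{N}{k}$, treating $k>m$ separately, \cite[Section~4]{GarattiCampi2026}.
\end{itemize}
The proof below has no counterpart of (a), because it works with the hypothesis directly. It has no counterpart of (c), because it does not require the indices of the compression to be unique. Part (b) is replaced by one binomial expansion, and part (d) by one use of Bernoulli's inequality.

\section{Proof of Theorem \ref{thm:risk}} \label{sec:proof}

We first prove the analogue of \eqref{eq:fixed}: for every $\lambda>0$,\footnote{To cover hypotheses of risk $1$, we set $0/0=0$, $a/0=+\infty$ for $a>0$, and $x^0=1$ for all $x\in[0,+\infty]$.}
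\begin{equation} \label{eq:key}
\E\left[\left(1+\frac{\lambda}{1-\risk(\bh)}\right)^{N-\bk}\right]\leq(1+\lambda)^N.
\end{equation}

For a fixed set $J\subseteq\{1,\ldots,N\}$, let $\bh_J=\algo(\ms(\bz_i : i\notin J))$ be the hypothesis learned without the examples indexed by $J$, and put
$$
\bw_J=\frac{\mathbf{1}\{\bh_J \mbox{ is appropriate for } \bz_j \mbox{ for all } j\in J\}}{(1-\risk(\bh_J))^{|J|}}.
$$
Given the examples outside $J$, the event in the numerator has probability equal to the denominator, by independence. Hence the conditional mean of $\bw_J$ is $1$, or $0$ if the denominator vanishes, and $\E[\bw_J]\leq1$.

For each realization of the data, choose a set $\bI$ of $N-\bk$ indices such that $\ms(\bz_i : i\in\bI)=\bS\setminus\bK$. If $J\subseteq\bI$, the examples outside $J$ still contain $\co(\bS)$. By \eqref{eq:stable} their compression is $\co(\bS)$, so that $\bh_J=\rho(\co(\bS))=\bh$. Since $\bh$ is appropriate for all examples in $\bS\setminus\bK$, it follows that $\bw_J=(1-\risk(\bh))^{-|J|}$. The binomial theorem now gives
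$$
\left(1+\frac{\lambda}{1-\risk(\bh)}\right)^{N-\bk}
=\sum_{J\subseteq\bI}\lambda^{|J|}\bw_J
\leq\sum_{J\subseteq\{1,\ldots,N\}}\lambda^{|J|}\bw_J.
$$
The last sum has expectation at most $\sum_J\lambda^{|J|}=(1+\lambda)^N$, which proves \eqref{eq:key}.\footnote{The two outer members of the display do not involve $\bI$, so the choice of $\bI$ need not be measurable.}

Next, take $\lambda=\eps$ and write $\bu=1-\bk/N$. On the event $\{\risk(\bh)>\bk/N+\eps\}$ we have $0\leq1-\risk(\bh)<\bu-\eps$, and therefore
$$
\left(1+\frac{\eps}{1-\risk(\bh)}\right)^{N-\bk}
\geq\left(1+\frac{\eps}{\bu-\eps}\right)^{N\bu}
=\left(1-\frac{\eps}{\bu}\right)^{-N\bu}
\geq(1-\eps)^{-N}.
$$
The last step is Bernoulli's inequality $(1-x)^u\leq1-ux$, valid for $x\in[0,1)$ and $u\in[0,1]$. By Markov's inequality and \eqref{eq:key}, the event has probability at most
$$
(1+\eps)^N(1-\eps)^N=(1-\eps^2)^N,
$$
which is \eqref{eq:tail}. As $(1-\eps^2)^N\leq\ee^{-N\eps^2}$, the choice $\eps=\sqrt{\ln(1/\delta)/N}$ yields \eqref{eq:margin} (which is trivial if this value is $1$ or more). \qed

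\begin{remark}[On the choice of the weights]
The bound from which \eqref{eq:old-margin} is derived in \cite{GarattiCampi2026} corresponds to using test sets of a single size. Fix $m\in\{0,\ldots,N-1\}$ and average $\bw_J$ over the sets with $|J|=N-m$. This average has mean at most $1$. When $\bk\leq m$, a fraction $\binom{m}{\bk}/\binom{N}{\bk}$ of these sets is contained in $\bI$, and each of them has $\bw_J=(1-\risk(\bh))^{m-N}$. Markov's inequality thus gives
$$
\Pr\left\{\bk\leq m \ \mbox{ and } \ \risk(\bh)>1-\left(\delta\,\frac{\binom{m}{\bk}}{\binom{N}{\bk}}\right)^{\frac{1}{N-m}}\right\}\leq\delta.
$$
For $m=N-\lfloor\sqrt{N}\rfloor$, these are the thresholds in \cite[Section~4]{GarattiCampi2026}. The weights $\eps^{|J|}$, once normalized, instead put each index in the test set independently with probability $\eps/(1+\eps)$. For $\eps$ of order $1/\sqrt{N}$ the test set still has size of order $\sqrt{N}$, but the sum now factorizes and no binomial coefficient has to be estimated. \qedstar
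\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:hoeffding}} \label{app:constant}

Fix $\eps\in(0,1)$. We exhibit a $\lambda>0$ such that
\begin{equation} \label{eq:scalar}
(v+\eps)\ln\left(1+\frac{\lambda}{v}\right)\geq\ln(1+\lambda)+2\eps^2 \qquad \mbox{for all } v>0.
\end{equation}
A parameter with the same role is obtained in \cite[Lemma~3]{Reeve2024} by a saddle-point argument. Here it is given explicitly.

The function $g(t)=t/(\ee^t-1)$ satisfies, for $t>0$,
$$
g'(t)=-\frac{(t-1)\ee^t+1}{(\ee^t-1)^2}<0, \qquad
g''(t)=\frac{\ee^t\big((t-2)\ee^t+t+2\big)}{(\ee^t-1)^3}>0,
$$
where the signs follow from the expansions
$$
(t-1)\ee^t+1=\sum_{n\geq2}(n-1)\frac{t^n}{n!}, \qquad (t-2)\ee^t+t+2=\sum_{n\geq3}(n-2)\frac{t^n}{n!}.
$$
Set
$$
\tau=4\eps, \qquad \lambda=-\frac{\eps}{g'(\tau)}, \qquad
q=\frac{\lambda}{\ee^\tau-1}=\frac{\sum_{n\geq2}n\,\tau^n/n!}{4\sum_{n\geq2}(n-1)\tau^n/n!}\in\Big(0,\frac12\Big].
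$$
With $t=\ln(1+\lambda/v)$, the left-hand side of \eqref{eq:scalar} equals $\lambda g(t)+\eps t$. This function of $t$ is convex and has zero derivative at $\tau$, so it is at least $\lambda g(\tau)+\eps\tau=q\tau+4\eps^2$. Hoeffding's lemma for a Bernoulli variable, \cite{Hoeffding1963}, states that $\ln(1-q+q\ee^\tau)\leq q\tau+\tau^2/8$ for all $q\in[0,1]$ and all real $\tau$. For our values it reads $\ln(1+\lambda)\leq q\tau+2\eps^2$, and \eqref{eq:scalar} follows.

On the event $\{\risk(\bh)>\bk/N+\eps\}$ we have $N-\bk>N(1-\risk(\bh)+\eps)$. Using \eqref{eq:scalar} with $v=1-\risk(\bh)$, we get
$$
\left(1+\frac{\lambda}{1-\risk(\bh)}\right)^{N-\bk}\geq(1+\lambda)^N\ee^{2N\eps^2}
$$
(if $\risk(\bh)=1$, the left-hand side is infinite). By Markov's inequality and \eqref{eq:key}, the event has probability at most $\ee^{-2N\eps^2}$. The margin follows by taking $\eps=\sqrt{\ln(1/\delta)/(2N)}$, and the proof of Theorem~\ref{thm:change} carries both statements over to $\bphi_N$.

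Finally, let $A\subseteq\scZ$ have probability $1/2$, and let $\co$ retain exactly the examples that lie in $A$. This compression is preferent, $\bphi_N=1/2$, and $|\co(\bS)|$ is binomial with parameters $N$ and $1/2$. For fixed $x>0$, the central limit theorem shows that $\Pr\{\bphi_N>|\co(\bS)|/N+x/\sqrt{N}\}$ tends to the probability that a standard Gaussian variable exceeds $2x$. For any $a>2$, this limit is larger than $\ee^{-ax^2}$ when $x$ is large. Hence the constant $2$ cannot be replaced by $a$ for $\bphi_N$, nor for the risk, of which $\bphi_N$ is a special case. \qed

\end{document}
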